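# The price of avoiding underflow in isotonic probability vector priors with i.i.d. weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far numerical stability and statistical efficiency can be combined in Bayesian isotonic regression for a binary outcome, when the prior normalizes $K+1$ independent and identically distributed (i.i.d.) positive weights. The predictor has $K$ equally likely categories, $K$ is large, and one prior is used at all sample sizes $\log^3K\le n\le K^b$, for a fixed $b\in(0,3]$. We show that, whatever the law of the weights, a worst-case risk of at most $(\ell/n)^{2/3}$ throughout this range, with $\ell\ge1$, forces the prior median of the smallest increment of the curve down to $\exp(-c_0\log^2K/\ell)$. An explicit prior attains this bound, up to constants, for $\ell$ of every order between $1$ and $\log K$. Thus the exact minimax rate requires superpolynomially small increments, and keeping the increments polynomially large costs a factor of order $\log K$ in sample size. The horseshoe isotonic prior pays at least this factor for every fixed value of its hyperparameter. Independence cannot be weakened to exchangeability: a hyperprior on the proportion of large weights gives the minimax rate with all increments at least $K^{-16}$.

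*keywords:* Dirichlet; horseshoe; lower bound; monotone; posterior contraction

## 1 Introduction

A monotone dose-toxicity curve on $K$ ordered categories is determined by its $K+1$ increments, which are non-negative and sum to one. A prior for the curve can therefore be built by drawing positive weights and dividing by their total. Gamma weights give the Dirichlet prior of Ramsey (1972).

Boonstra et al. (2020) observed that gamma weights with a small shape parameter underflow in floating-point arithmetic, and proposed regularized half-horseshoe weights instead. Their theorems contrast exponentially small gamma weights with polynomially small horseshoe weights, and their simulations generally favor the horseshoe statistically as well. They also found that the performance of the gamma prior is sensitive to truncation near machine precision. This suggests looking for a law for the weights that is both free of underflow and statistically optimal.

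The minimax rate for a monotone curve is $n^{-1/3}$, and known posterior rates for priors on the increments carry an additional logarithm. Ghosal & van der Vaart (2007) obtained $(\log n/n)^{1/3}$ for the Dirichlet process in binary regression. Kim & Mak (2026) obtained the same rate with independent spike-and-slab weights, for Hölder monotone functions in Gaussian regression. Logarithms also appear for monotone densities (Salomond, 2014) and for compound Poisson and subordinator priors in boundary recovery (Reiß & Schmidt-Hieber, 2020). Half-horseshoe increments without normalization are studied by Okano et al. (2022). The logarithm can be removed by other means, such as priors on bracketing nets (Ghosal et al., 2000) or, in $L_1$, a projected posterior whose number of bins is tuned to $n$ (Chakraborty & Ghosal, 2021). Lower bounds such as those of Castillo (2008) concern a specified prior. We know of no earlier result that covers all laws for the weights, or that relates the rate to their numerical range.

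This manuscript has three aims, all for equally likely categories and a prior that is not retuned as $n$ grows: (i) to prove a trade-off between underflow and risk for every prior with i.i.d. weights; (ii) to construct i.i.d. priors that attain it up to constants, including one with no logarithmic loss; and (iii) to show that the global scale of the horseshoe does not avoid the trade-off, whereas a hyperprior on sparsity does.

Section 2 states the results and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Methods

We first fix notation. Let $\mathbb P^K=\{\xi:0\le\xi_1\le\dots\le\xi_K\le1\}$ be the set of isotonic probability vectors (IPVs). The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent, with

$$X_i\sim\text{Uniform}\{1,\dots,K\},\qquad [Y_i\mid X_i=j]\sim\text{Bernoulli}(\xi_j).$$

Write $\|\xi-\xi'\|^2=K^{-1}\sum_j(\xi_j-\xi'_j)^2$. Let $h$, $\mathrm{KL}$ and $\chi^2$ be the Hellinger distance and the Kullback–Leibler and chi-squared divergences between the laws of one observation, with $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Then

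$$\|\xi-\xi'\|\le h(\xi,\xi'),\qquad \mathrm{KL}(\xi',\xi)\le\chi^2(\xi',\xi)=\frac1K\sum_{j=1}^K\frac{(\xi'_j-\xi_j)^2}{\xi_j(1-\xi_j)}.$$

For a prior $\Pi$, let $\Pi_n$ be the posterior after $n$ observations and $\hat\xi^{(n)}$ its mean. Expectation over data generated from $\xi^0$ is written $\mathrm E_{\xi^0}$. The letter $C$ denotes an absolute constant that may change between occurrences. **Throughout, $b\in(0,3]$ is fixed and $K\ge K_0$, where $K_0$ depends only on $b$.**

**Definition 1** *Given strictly positive random weights $\alpha_1,\dots,\alpha_{K+1}$, put*
$$\Delta_j=\frac{\alpha_j}{\alpha_1+\dots+\alpha_{K+1}},\qquad \xi_j=\Delta_1+\dots+\Delta_j .$$
*The law $\Pi$ of $\xi$ is an IPV prior. It is called i.i.d., conditionally i.i.d., or exchangeable if the weights can be chosen with that property.*

The law of the weights may depend on $K$ in any way. A common random multiplier cancels, so every global-local prior $\alpha_j=\tau\alpha_j'$ with i.i.d. $\alpha'_j$ is an i.i.d. prior. For the same reason we measure underflow on the increments, which no rescaling of the weights can change.

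**Definition 2** *The depth $D(\Pi)$ is the smallest $d$ such that $\Pi(\min_j\Delta_j\ge e^{-d})\ge1/2$.*

The depth is always at least $\log(K+1)$. A depth of order $\log K$ means that all increments are typically polynomially large.

We consider two risks, the posterior squared error and the average predictive divergence (Clarke & Barron, 1990):

$$R_n(\xi^0)=\mathrm E_{\xi^0}\int\|\xi-\xi^0\|^2\,d\Pi_n(\xi),\qquad \bar R_n(\xi^0)=\frac1n\sum_{m=0}^{n-1}\mathrm E_{\xi^0}\mathrm{KL}(\xi^0,\hat\xi^{(m)}).$$

For $n\le K^3$, the usual hypercube argument shows that neither can be of smaller order than $n^{-2/3}$ uniformly over $\mathbb P^K$.

**Definition 3** *Choose one of the two risks. The inefficiency $\ell_b(\Pi)$ is the smallest $\ell\in[1,\infty]$ such that this risk is at most $(\ell/n)^{2/3}$ for all $\xi^0\in\mathbb P^K$ and all $\log^3K\le n\le K^b$.*

Up to a constant, $\ell_b(\Pi)$ is the largest factor that the prior loses in sample size relative to a minimax procedure. All results below hold for both choices of risk.

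### 2.1 Priors with i.i.d. weights

The lower bounds use the risk at only one curve, which is flat up to a threshold and linear after it:

$$\xi^*_j=\frac14+\max\Big(\frac jK-\frac12,\,0\Big).$$

Let $\mu(\epsilon)=\Pi(\|\xi-\xi^*\|\le\epsilon)$. Prior mass near the truth is usually a sufficient condition for a posterior rate. The first proposition shows that here it is necessary.

**Proposition 1** *There is an absolute constant $C_0\ge1$ with the following property. If $\Pi$ is exchangeable, $\ell=\ell_b(\Pi)\le\log K$ and $D(\Pi)\le K^{b/7}$, then*
$$\mu(1/N)\ge e^{-C_0\ell N}\qquad\text{for all }K^{b/6}\le N\le K^{3b/10}.$$
*For the predictive risk, the condition on the depth is not needed.*

The second proposition describes the weights that can produce this mass. Write $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ for the ordered weights, and likewise for the increments.

**Proposition 2** *Let $\Pi$ be exchangeable, $5000\le N\le K$, $r=\lceil N/400\rceil$, and let $m$ be an integer in $[N,K+1]$. Then*
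$$\mu(1/N)\le e^{-m/32}+\Pi\Big\{\alpha_{(r)}\le\frac{8000m}{N}\,\alpha_{(2r)},\quad \alpha_{(2r)}\ge\frac N{960}\,\alpha_{(m)}\Big\}.\tag{1}$$

The rising part of $\xi^*$ needs about $N$ weights of comparable size. The flat part needs the weights ranked somewhat below them to be smaller by a factor of order $N$. A single law for i.i.d. weights must contain such a gap for every relevant $N$, and these gaps multiply.

**Theorem 1** *There is $c_0>0$, depending only on $b$, such that the following hold for every i.i.d. IPV prior, with $\ell=\ell_b(\Pi)$ and $D=D(\Pi)$.*

a. *The inefficiency and the depth satisfy*
$$\ell\,D\ge c_0\log^2K.\tag{2}$$

b. *If $\ell\le c_0\log K$ and $D\le K^{b/7}$, then for all $0\le n\le K^{b/2}$,*
$$\mathrm E_{\xi^*}\Pi_n\big\{\text{more than }K^{0.32b}\text{ increments exceed }e^{-c_0\log^2K/\ell}\big\}\le2K^{-b/100}.$$

c. *If $\ell\le c_0\log\log K$, $D\le K^{b/7}$ and $\log\alpha_1$ has a density $g$, then $g$ is not unimodal. More precisely, there are $k\ge c_0\log K/\ell$ and points $x_0>x'_0>x_1>\dots>x'_{k-1}>x_k$ with $g(x'_i)<\min\{g(x_i),g(x_{i+1})\}$ for all $i<k$.*

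*For the predictive risk, the condition $D\le K^{b/7}$ can be omitted from b and c.*

Part a says that an i.i.d. prior with polynomially large increments has inefficiency of order at least $\log K$. Part b says that underflow affects almost all increments and survives conditioning on data. Part c explains the unusual shape of the construction that follows.

### 2.2 Lacunary isotonic probability vector distribution

**Definition 4** *Let $1\le\gamma\le\log K$ and $\rho=K^{-6}$. Let $I$ be the number of integers $i\ge0$ with $e^{\gamma i}\le(K+1)/4$, and put $p_i=e^{\gamma i}/(K+1)$ for $0\le i<I$. Set*
$$\alpha_j=\rho^{L_j}\{\rho+\min(W_j,K^2)\},\qquad j=1,\dots,K+1,$$
*where the $W_j$ are i.i.d. standard exponential and independent of the levels $L_j$.*

a. *The lacunary prior* $\mathrm{LAIPV}(\gamma)$ *takes the $L_j$ i.i.d., equal to $i$ with probability $p_i$ for $0\le i<I$, and equal to $I$ otherwise.*

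b. *The two-level prior* $\mathrm{TLIPV}$ *takes $\gamma=1$ and draws one index $i$ uniformly from $\{0,\dots,I-1\}$. Given $i$, the $L_j$ are i.i.d., equal to $0$ with probability $p_i$ and to $1$ otherwise.*

These are well defined because $p_0+\dots+p_i\le1.6\,p_i\le0.4$. Each level of LAIPV is a discrete analogue of a compound Poisson prior with about $e^{\gamma i}$ jumps. When the earlier levels are empty, level $i$ determines the curve and the later levels are negligible.

**Proposition 3** *Let $\Pi$ be* $\mathrm{LAIPV}(\gamma)$, *or* $\mathrm{TLIPV}$ *with $\gamma=1$. For every $\xi^0\in\mathbb P^K$ and every integer $1\le N\le K-1$,*
$$\Pi\{\chi^2(\xi^0,\xi)\le C/N^2\}\ge K^{-3}e^{-C\gamma N}.$$

No smoothness is assumed, and $\xi^0$ may take the values $0$ and $1$.

**Theorem 2** *The following hold, with the bounds on the increments valid almost surely under the prior and under every posterior.*

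a. *For $1\le\gamma\le\log K$, the i.i.d. prior* $\mathrm{LAIPV}(\gamma)$ *has $\ell_3\le C\gamma$ and $\min_j\Delta_j\ge\exp(-22\log^2K/\gamma)$.*

b. *The exchangeable prior* $\mathrm{TLIPV}$ *has $\ell_3\le C$ and $\min_j\Delta_j\ge K^{-16}$.*

Since $\ell_b\le\ell_3$, Theorems 1a and 2a, with $\gamma=\max(1,22\log^2K/d)$, give the order of the trade-off. For every $d\ge22\log K$,

$$\inf\{\ell_b(\Pi):\Pi\text{ i.i.d.},\ D(\Pi)\le d\}\ \asymp\ 1+\frac{\log^2K}{d},\tag{3}$$

with constants depending only on $b$. In particular, the least depth at which an i.i.d. prior attains the minimax rate is of order $\log^2K$.

### 2.3 LAIPV versus GAIPV and HSIPV

The gamma prior (GAIPV) of Boonstra et al. (2020) with a common shape is i.i.d., as are its truncated versions. If the shape is at most one and the weights are truncated below at $\varepsilon\le1$, their mean is at most $1+\varepsilon$. Hence $D\le\log(1/\varepsilon)+C\log K$. By (2), truncation at a fixed machine precision gives inefficiency of order at least $\log K$ as $K\to\infty$.

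Their horseshoe prior $\mathrm{HSIPV}(c)$ is defined by
$$[\alpha_j\mid\tau,\lambda_j]\sim\mathrm N^+\Big(0,\frac{c^2\tau^2\lambda_j^2}{1+c^2\tau^2\lambda_j^2}\Big),$$
with $\tau$ and the $\lambda_j$ independent standard half-Cauchy variables. The regularization prevents $\tau$ from cancelling, so the weights are only conditionally i.i.d. However, no value of $\tau$ creates the gap in (1).

**Theorem 3** *For every $c>0$, which may depend on $K$ but not on $n$, the prior* $\mathrm{HSIPV}(c)$ *has $D\le6\log K$ and $\ell_b\ge c_0\log K$.*

## 3 Discussion

Equation (3) gives the limit of what a better law for i.i.d. weights can achieve. At polynomial numerical range, every such law loses a factor $(\log K)^{2/3}$ in risk at some sample size. Removing the loss requires increments as small as $\exp(-c'\log^2K)$ for some constant $c'>0$, and nothing of smaller order in the exponent. To obtain stability and efficiency together, one can make the proportion of large weights random, as TLIPV does.

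The lower bounds concern the worst sample size in a range, for a prior held fixed over that range. This restriction is necessary. The proof of Theorem 2b uses only one index $i$ for each $n$, so an i.i.d. prior retuned to $n$ escapes (2). Likewise, Theorem 3 does not cover rules that recompute $c$ for each $n$.

The constants are not optimized, and we make no claim about performance at small $K$. Depth measures the range of numbers that must be represented. It does not measure the mixing of a sampler, which we have not studied for these multimodal priors.

## Appendix

### A.1 Lemmas

For a true curve $\xi^0$, let $\Lambda_n(\xi)$ be the likelihood ratio of $\xi$ to $\xi^0$, and let $Z_n=\int\Lambda_n\,d\Pi$. The ratio $Z_{m+1}/Z_m$ is the likelihood ratio of $\hat\xi^{(m)}$ to $\xi^0$ at observation $m+1$. Therefore
$$n\bar R_n(\xi^0)=\mathrm E_{\xi^0}(-\log Z_n).\tag{4}$$

The first two lemmas are standard. Lemma 1a is a form of the prior mass comparison used by Ghosal & van der Vaart (2007) and Castillo (2008).

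**Lemma 1** *Let $\Pi(B)>0$.*

a. *If $\mathrm{KL}(\xi^0,\xi)\le\eta^2$ on $B$, then for every event $U$ and every $t>0$,*
$$\mathrm E_{\xi^0}\Pi_n(U)\le t^{-1}+e^{t(n\eta^2+1)}\,\Pi(U)/\Pi(B).$$

b. *If $\chi^2(\xi^0,\xi)\le\eta^2$ on $B$, then $\mathrm E_{\xi^0}(1/Z_n)\le e^{n\eta^2}/\Pi(B)$.*

**Proof.** Let $\Pi_B$ be the prior conditioned on $B$, so that $Z_n\ge\Pi(B)\int\Lambda_n\,d\Pi_B$.

For a, $\mathrm E(\log\Lambda_n)_+\le\mathrm E\Lambda_n\le1$, so $\mathrm E(-\log\Lambda_n)_+\le n\eta^2+1$ on $B$. By the inequalities of Jensen and Markov, $Z_n\ge\Pi(B)e^{-t(n\eta^2+1)}$ with probability at least $1-1/t$. Also $\mathrm E\int_U\Lambda_n\,d\Pi\le\Pi(U)$, which gives the claim.

For b, Jensen's inequality gives $\Pi(B)/Z_n\le\int\Lambda_n^{-1}d\Pi_B$, and $\mathrm E\Lambda_n^{-1}=\{1+\chi^2(\xi^0,\xi)\}^n$. ∎

**Lemma 2** *There are absolute constants $c_1,C_1>0$ such that, for every $\xi^0\in\mathbb P^K$ and every $\eta$ with $n\eta^3\ge C_1$, some set of samples $\Omega$ satisfies*
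$$\Pr\nolimits_{\xi^0}(\Omega^c)\le e^{-c_1n\eta^2},\qquad \sup_{\xi\in\mathbb P^K:\,h(\xi,\xi^0)>\eta}\Pr\nolimits_\xi(\Omega)\le e^{-c_1n\eta^2}.$$

**Proof.** We may assume $\eta\le\sqrt2$. Monotone functions with values in $[0,1]$ have $\epsilon$-entropy at most $C/\epsilon$ in $L_2$ of any probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5). Applied to $\sqrt\xi$ and $\sqrt{1-\xi}$, this bounds the Hellinger $\epsilon$-packing numbers of $\mathbb P^K$ by $e^{C/\epsilon}$.

Under this bound, Theorem 7.1 of Ghosal et al. (2000) gives a test with error probabilities at most $e^{C/\eta}e^{-c'n\eta^2}/(1-e^{-c'n\eta^2})$ and $e^{-c'n\eta^2}$, where $c'>0$ is absolute. Let $\Omega$ be the set where the test function is at most $1/2$, and take $c_1=c'/2$ and $C_1$ large. ∎

A curve close to $\xi^*$ in $\|\cdot\|$ can be far from it in KL, because it may be extremely close to $0$ or $1$ in the end categories. The next lemma removes this difficulty using the cyclic shift argument of Spitzer (1956).

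**Lemma 3** *If $\Pi$ is exchangeable and $0<\epsilon\le1/16$, then $\Pi\{\mathrm{KL}(\xi^*,\xi)\le1000\epsilon^2\}\ge K^{-2}\mu(\epsilon)$.*

**Proof.** Let $w=\lfloor64K\epsilon^2\rfloor+1$, so that $2w\le K+1$. Suppose $\|\xi-\xi^*\|\le\epsilon$. Fewer than $w$ categories have $|\xi_j-\xi^*_j|\ge1/8$. By monotonicity, $1/8<\xi_w\le\xi_{K+1-w}<7/8$.

Every finite sequence has a cyclic shift whose $j$th partial sum is at least $j$ times the mean, for all $j$: start just after a minimum of the centered partial sums. Apply such a shift to the first $w$ weights, and another to the last $w$ weights read backwards. The values $\xi_j$ with $w\le j\le K+1-w$ do not change. For $j<w$, the new curve satisfies
$$\frac j{8w}\le\xi_j\le\frac78,\qquad \frac j{8w}\le1-\xi_{K+1-j}\le\frac78 .$$

The unchanged categories contribute at most $(64/7)\epsilon^2$ to $\mathrm{KL}(\xi^*,\xi)$. Each end contributes at most
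$$K^{-1}\sum_{j<w}\log(64w/j)\le7(w-1)/K\le448\epsilon^2 .$$
Thus one of $w^2\le K^2$ fixed permutations of the weights maps $\xi$ into $\{\mathrm{KL}\le1000\epsilon^2\}$. Each of these permutations preserves $\Pi$. ∎

### A.2 Proof of Proposition 1

*Posterior squared error.* Let $\epsilon_k=2^k/N$ for $0\le k\le k^*$, where $k^*$ is the largest index with $\epsilon_k\le1/\log K$. Then $k^*\le2\log K$ and $\epsilon_{k^*}>1/(2\log K)$.

The sample size $n_k=\lceil3\ell/\epsilon_k^3\rceil$ lies in $[\log^3K,K^b]$, so $R_{n_k}(\xi^*)\le\epsilon_k^2/2$. By Markov's inequality, the expected posterior mass of $\{\|\xi-\xi^*\|\le\epsilon_k\}$ is at least $1/2$. Lemma 1a with $t=4$ then gives
$$\mu(\epsilon_k)\ge\tfrac14e^{-4(n_k\eta^2+1)}\,\Pi(B)\tag{5}$$
whenever $\mathrm{KL}(\xi^*,\xi)\le\eta^2$ on $B$.

For $k=k^*$, take $B=\{\min_j\Delta_j\ge e^{-D}\}$ with $D=D(\Pi)$. On $B$, all $\xi_j$ lie in $[e^{-D},1-e^{-D}]$, so $\eta^2=D$ is allowed. Hence
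$$\mu(\epsilon_{k^*})\ge\exp(-C\ell D\log^3K).$$

For $k<k^*$, take $B=\{\mathrm{KL}(\xi^*,\xi)\le1000\epsilon_{k+1}^2\}$. By (5) and Lemma 3,
$$\mu(\epsilon_k)\ge K^{-2}e^{-C\ell/\epsilon_k}\mu(\epsilon_{k+1}).$$
Multiplying these inequalities,
$$-\log\mu(1/N)\le C\ell(N+D\log^3K)+4\log^2K.$$
This is at most $C_0\ell N$, because $D\le K^{b/7}$ and $N\ge K^{b/6}$.

*Predictive risk.* Fix an absolute constant $M\ge\max(1,C_1)$ with $c_1M\ge16M^{1/3}+2$. Put $n=\lceil M\ell N^3\rceil$, which lies in $[\log^3K,K^b]$, and $v=8\ell^{2/3}n^{1/3}\le16M^{1/3}\ell N$.

By (4) and $\mathrm EZ_n\le1$, we have $\mathrm E(-\log Z_n)_+\le\ell^{2/3}n^{1/3}+1\le v/4$. So $Z_n\ge e^{-v}$ with probability at least $3/4$. The set $\Omega$ of Lemma 2 with $\eta=1/N$ also has probability at least $3/4$. Since $\|\cdot\|\le h$,
$$\tfrac12e^{-v}\le\mathrm E_{\xi^*}(Z_n1_\Omega)\le\mu(1/N)+e^{-c_1M\ell N}\le\mu(1/N)+\tfrac14e^{-v}.$$
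This proves the claim without reference to the depth. ∎

### A.3 Proof of Proposition 2

*The flat part.* Let $j_1=\lceil K/9\rceil$, $j_2=\lfloor K/2\rfloor-j_1+1$ and $F=\{j_1+1,\dots,j_2\}$. Then $|F|\ge(K+1)/4$. If $\|\xi-\xi^*\|\le1/N$, monotonicity gives $\xi_{j_1}\ge1/4-3/N$ and $\xi_{j_2}\le1/4+3/N$. Hence
$$\sum_{j\in F}\Delta_j\le6/N.$$
Put $y=48/(Nm)$ and $V=\sum_{j\in F}\min(\Delta_j/y,1)$. The last display implies $V\le m/8$.

Condition on the ordered increments. Then $V$ is the sum of a sample drawn without replacement from numbers in $[0,1]$. If $\sum_{j=1}^{K+1}\min(\Delta_j/y,1)\ge m$, its mean is at least $m/4$. The moment generating function of such a sum is bounded by that for sampling with replacement (Hoeffding, 1963, Theorem 4). Chernoff's bound therefore gives conditional probability at most $e^{-m/32}$ to $\{V\le m/8\}$.

Consequently, outside an event of prior probability at most $e^{-m/32}$, the condition $\|\xi-\xi^*\|\le1/N$ implies
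$$\sum_{j=1}^{K+1}\min(\Delta_j,y)<my=48/N.\tag{6}$$
We show that these two conditions together imply the event in (1).

By (6), fewer than $m$ increments are at least $y$, so $\Delta_{(m)}<y$. Call an increment *small* if it is at most $1/(20m)$, and *large* otherwise. The increments below $y$ total less than $48/N$, and the remaining small ones total at most $1/20$. So the small increments total at most $1/16$.

*The rising part.* Let $w=\lceil32K/N\rceil\le33K/N$. The categories $j>K/2$ contain at least $K/(2w)-1$ disjoint blocks of $w$ consecutive categories. Call a block *slow* if $\xi$ rises by at most $w/(4K)$ from its first category to its last.

On a slow block, $\xi$ is within Euclidean distance $w^{3/2}/(8K)$ of a constant vector. The distance of $\xi^*$ from every constant vector on the block is at least
$$K^{-1}\{w(w^2-1)/12\}^{1/2}\ge w^{3/2}/(4K).$$
A slow block thus contributes at least $w^3/(64K^2)$ to $\sum_j(\xi_j-\xi_j^*)^2\le K/N^2$. There are therefore at most $K/(16w)$ slow blocks.

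A block that is not slow and contains no large increment uses more than $w/(4K)$ of the total of the small increments. There are at most $K/(4w)$ such blocks. The number of large increments is therefore at least
$$\frac K{2w}-1-\frac K{16w}-\frac K{4w}\ge\frac N{176}-1\ge2r.$$

We have shown that $\Delta_{(2r)}>1/(20m)$ and $\Delta_{(m)}<48/(Nm)$. Also $\Delta_{(r)}\le1/r\le400/N$. Taking ratios gives the event in (1). ∎

### A.4 Proof of Theorem 1

Set $c_0=b^2/(10^6C_0)$ and $a=1000C_0\ell$. If $\ell\le c_0\log K$, then
$$e^a\le K^{b/100}.\tag{7}$$

For a law of the weights, define the non-increasing function
$$q(t)=\inf\{y:\Pr(\alpha_1>y)\le t/(K+1)\},\qquad 0<t<K+1.$$
Conditionally i.i.d. weights can be written as $\alpha_j=q(T_j)$, where the $T_j$ are i.i.d. uniform on $(0,K+1)$ and independent of the possibly random function $q$.

**Lemma 4** *Let $\Pi$ be conditionally i.i.d. and satisfy the hypotheses of Proposition 1, with $\ell\le c_0\log K$. For each $N\in[K^{b/5},K^{3b/10}]$ there are a realization of $q$ and numbers $t_1<t_2<t_3$ such that*
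$$\min(t_1,t_2-t_1)\ge Ne^{-a},\qquad t_3\le Ne^a,\qquad q(t_1)\le e^aq(t_2),\qquad q(t_2)\ge N^{1/2}q(t_3).$$

**Proof.** Take $m=\lceil64C_0\ell N\rceil$ and $r=\lceil N/400\rceil$. Then $8000m\le Ne^a<K+1$ by (7). By Propositions 1 and 2, the event in (1) has probability at least
$$e^{-C_0\ell N}-e^{-2C_0\ell N}>3e^{-2C_0\ell N}.$$

Let $T_{[1]}<T_{[2]}<\cdots$ be the ordered $T_j$, so that $\alpha_{(j)}=q(T_{[j]})$. Binomial tail bounds give
$$\Pr(T_{[r]}<Ne^{-a})\le(eNe^{-a}/r)^r\le e^{-2C_0\ell N},\qquad \Pr(T_{[m]}>2m)\le e^{-m/4}\le e^{-2C_0\ell N}.$$
Uniform spacings are exchangeable, so $T_{[2r]}-T_{[r]}$ has the same law as $T_{[r]}$ and obeys the first bound too.

Some outcome in the event in (1) therefore avoids all three exceptional events. At that outcome, take $(t_1,t_2,t_3)=(T_{[r]},T_{[2r]},T_{[m]})$ and use $N/960\ge N^{1/2}$. ∎

*Multiplying the gaps.* Suppose that $\Pi$ is i.i.d. and satisfies the hypotheses of Lemma 4. Then $q$ is not random. Apply the lemma at
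$$N_i=K^{b/5}e^{2ai},\qquad 0\le i\le k=\lfloor b\log K/(20a)\rfloor .$$
For each $i$, it gives $q(N_ie^{-a})\ge K^{b/10}q(N_ie^a)$. Since $N_ie^a=N_{i+1}e^{-a}$, these inequalities telescope. Using (7),
$$\log\frac{q(K^{0.19b})}{q(K^{0.31b})}\ge(k+1)\frac b{10}\log K\ge\frac{c_0\log^2K}{\ell}=:d.$$

Let $U$ be the event that more than $K^{0.32b}$ increments exceed $e^{-d}$. If $T_{[1]}\le K^{0.19b}$, then every $j$ with $T_j\ge K^{0.31b}$ has $\Delta_j\le\alpha_j/\alpha_{(1)}\le e^{-d}$. So $U$ requires either that $T_{[1]}>K^{0.19b}$, or that more than $K^{0.32b}$ of the $T_j$ fall below $K^{0.31b}$. Hence
$$\Pi(U)\le\exp(-K^{0.19b})+(eK^{-0.01b})^{K^{0.32b}}\le2\exp(-K^{0.19b}).\tag{8}$$

*Part a.* If $\ell>c_0\log K$, use $D\ge\log K$. If $D>K^{b/7}$, use $\ell\ge1$. Otherwise (8) holds. As $K^{0.32b}<K$, it implies $\Pi(\min_j\Delta_j\le e^{-d})>1/2$, so $D\ge d$.

*Part b.* Let $N=K^{b/6}$ and $B=\{\mathrm{KL}(\xi^*,\xi)\le1000/N^2\}$. Proposition 1 and Lemma 3 give $\Pi(B)\ge K^{-2}e^{-C_0\ell N}$. For $n\le K^{b/2}$ we have $n/N^2\le N$. Lemma 1a with $t=K^{b/100}$, together with (8), gives
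$$\mathrm E_{\xi^*}\Pi_n(U)\le K^{-b/100}+2\exp(K^{0.18b}-K^{0.19b})\le2K^{-b/100}.$$

*Part c.* Take the triple of Lemma 4 at $N_i$, and consider the law of $\log\alpha_1$. The interval $(\log q(t_2),\log q(t_1))$ has length at most $a$ and probability at least $N_ie^{-a}/(K+1)$. The interval $(\log q(t_3),\log q(t_2))$ has length at least $\frac12\log N_i$ and probability at most $N_ie^a/(K+1)$. These intervals therefore contain points $x_i$ and $x_i'$, respectively, with
$$g(x_i)\ge\frac{N_ie^{-a}}{(K+1)a},\qquad g(x'_i)\le\frac{2N_ie^a}{(K+1)\log N_i}.$$

Since $N_ie^a=N_{i+1}e^{-a}$, the points are ordered as claimed. If $\ell\le c_0\log\log K$, then $a\le0.01\log\log K$, so $2ae^{2a}<\log N_i$. Thus $g(x'_i)$ is less than both $g(x_i)$ and $g(x_{i+1})$. Finally, $k\ge b\log K/(40a)\ge c_0\log K/\ell$. ∎

### A.5 Proof of Proposition 3

*Step 1: quantization.* Let $H=N+2$ and $\theta(p)=(2/\pi)\arcsin\sqrt p$. For $z=1,\dots,N$, let
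$$G_z=\{p:z<H\theta(p)<z+1\}.$$
Its length satisfies
$$|G_z|=\sin\frac{\pi}{2H}\,\sin\frac{\pi(2z+1)}{2H}\ge\frac1H\cdot\frac zH\cdot\frac{N+1-z}H.\tag{9}$$
Put $z_j=\min[N,\max\{1,\lfloor H\theta(\xi^0_j)\rfloor\}]$. This sequence is non-decreasing, and $z_j-1\le H\theta(\xi_j^0)\le z_j+2$.

*Step 2: an adaptive partition.* We use the subdivision method of Birman & Solomjak (1967), keeping track of the product of the interval lengths. For an integer interval $A=\{s+1,\dots,t\}$, let $y(A)=z_t-z_s$. Put $\kappa=(K-1)/N$.

Divide $\{2,\dots,K\}$ into $N$ intervals of size $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$, which form generation $0$. Recursively halve, as evenly as possible, every interval with $|A|\ge2$ and $|A|\,y(A)^4>\kappa$.

An interval in generation $d$ is non-empty and has size $\lfloor2^{-d}\kappa\rfloor$ or $\lceil2^{-d}\kappa\rceil$. Its size is thus at least $2^{-d-1}\kappa$. If it is split, its size is at most $2^{1-d}\kappa$, so $y(A)>2^{(d-1)/4}$. The values $y(A)$ in one generation sum to at most $N$. Hence at most $N2^{(1-d)/4}$ intervals of generation $d$ are split, and
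$$\sum_{A\text{ final}}\{1+\text{generation}(A)\}\le N+\sum_{d\ge0}2(d+2)N2^{(1-d)/4}\le CN.$$

Let $A_1,\dots,A_k$ be the final intervals with $y(A)>0$, from left to right. Then $k\le N-1$ and
$$\prod_{r=1}^k|A_r|\ge\kappa^ke^{-CN}.\tag{10}$$
Let $v_0=z_1$, and let $v_r$ be the value of $z$ at the right end of $A_r$. Then $v_0<\dots<v_k$ and $v_r-v_{r-1}=y(A_r)$.

Choose any $j_r\in A_r$ for $r=1,\dots,k$, and put $j_0=1$, $j_{k+1}=K+1$ and $J=\{j_0,\dots,j_{k+1}\}$. Define $u_j=v_r$ for $j_r\le j<j_{r+1}$. We have $u_j=z_j$ except on those $A_r$ with at least two points, where $|u_j-z_j|\le y(A_r)$. By the stopping rule, for every choice of $J$,
$$\sum_{j=1}^K|u_j-z_j|^4\le k\kappa\le K.\tag{11}$$

*Step 3: locations of the jumps.* Let $i$ be the largest integer with $e^{\gamma i}\le\min\{N,(K+1)/4\}$. Then $\kappa p_i\ge e^{-\gamma}/8$ and $1\le(K+1)p_i\le N$.

For LAIPV, let $\mathcal E_J$ be the event that $L_j=i$ on $J$ and $L_j>i$ off $J$. Since $p_0+\dots+p_i\le1.6p_i\le0.4$, its probability is at least $p_i^{k+2}e^{-4N}$.

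For TLIPV, let $\mathcal E_J$ be the event that the index $i$ is drawn and that $L_j=0$ exactly on $J$. The same bound holds with an additional factor $1/I\ge1/(2\log K)$.

In both cases the events $\mathcal E_J$ are disjoint, and (10) gives
$$\sum_J\Pi(\mathcal E_J)\ge K^{-3}e^{-CN}(\kappa p_i)^k\ge K^{-3}e^{-C\gamma N}.\tag{12}$$

*Step 4: heights of the jumps.* Fix $J$. Put $\Gamma=\sum_{j\in J}W_j$ and $U_r=\Gamma^{-1}(W_{j_0}+\dots+W_{j_r})$. Then $U_0<\dots<U_k$ are distributed as the order statistics of $k+1$ standard uniform variables, and are independent of $\Gamma$.

The $v_r$ are distinct elements of $\{1,\dots,N\}$. By (9) and the inequality $m!/H^m\ge e^{-H}$,
$$\Pr(U_r\in G_{v_r}\text{ for all }r)=(k+1)!\prod_{r=0}^k|G_{v_r}|\ge\frac{(k+1)!}{H^{k+1}}\Big(\frac{N!}{H^N}\Big)^2\ge e^{-3H}.$$
Also $\Pr(1\le\Gamma\le K^2)\ge2/e-1/K\ge1/2$. Both events are independent of $\mathcal E_J$. By (12), it remains to show that these two events and $\mathcal E_J$ together imply $\chi^2(\xi^0,\xi)\le C/N^2$.

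*Step 5: the divergence.* Divide all weights by the common value of $\rho^{L_j}$ on $J$. The result exceeds $W_j1\{j\in J\}$ by between $0$ and $\rho(1+K^2)$. Let $\tilde\xi_j=U_r$ for $j_r\le j<j_{r+1}$. Since $\Gamma\ge1$,
$$|\xi_j-\tilde\xi_j|\le(K+1)(1+K^2)\rho\le1/(4H^2).$$

The identity $\sin^2\psi-\sin^2\phi=\sin(\psi-\phi)\sin(\psi+\phi)$ implies $|\theta(p)-\theta(p')|\le|p-p'|^{1/2}$. Therefore
$$u_j-\tfrac12\le H\theta(\xi_j)\le u_j+\tfrac32 .$$

Write $\xi^0_j=\sin^2\psi$ and $\xi_j=\sin^2\phi$ with $\psi,\phi\in[0,\pi/2]$, and let $\delta=|\psi-\phi|$. Then $\sin2\phi\ge1/H$ and $H\delta\le(\pi/2)(|u_j-z_j|+3)$. The same identity gives $|\xi_j^0-\xi_j|\le\delta(\sin2\phi+\delta)$. Hence
$$\frac{(\xi^0_j-\xi_j)^2}{\xi_j(1-\xi_j)}\le4\delta^2(1+H\delta)^2\le\frac{C(1+|u_j-z_j|^4)}{N^2}.$$
Averaging over $j$ and using (11) completes the proof. ∎

### A.6 Proof of Theorem 2

The weights sum to at most $(K+1)(K^2+1)\le K^4$. Under LAIPV each weight is at least $\rho^{I+1}$, and $I\le2\log K/\gamma$. Thus
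$$-\log\min_j\Delta_j\le(6I+10)\log K\le22\log^2K/\gamma.$$
Under TLIPV each weight is at least $\rho^2$, so $\min_j\Delta_j\ge K^{-16}$. Every posterior is absolutely continuous with respect to its prior and inherits these bounds.

Now let $\log^3K\le n\le K^3$. Put $v=\gamma^{2/3}n^{1/3}\ge\log K$ and $N=\lceil(n/\gamma)^{1/3}/2\rceil\le K-1$. Then $\gamma N\le v$ and $n/N^2\le4v$. Proposition 3 and Lemma 1b give
$$\mathrm E_{\xi^0}(1/Z_n)\le e^{C_2v}$$
for an absolute constant $C_2$ and all $\xi^0\in\mathbb P^K$. By (4) and Jensen's inequality,
$$\bar R_n(\xi^0)\le C_2v/n=C_2(\gamma/n)^{2/3}.$$

For the other risk, take $\eta^2=Mv/n$, where $M$ is an absolute constant with $M^{3/2}\ge C_1$ and $c_1M/2\ge C_2+1$. With $\Omega$ from Lemma 2,
$$\mathrm E_{\xi^0}\Pi_n\{h(\xi,\xi^0)>\eta\}\le\Pr\nolimits_{\xi^0}(\Omega^c)+\Pr\nolimits_{\xi^0}(Z_n<e^{-c_1Mv/2})+e^{c_1Mv/2}e^{-c_1Mv}\le3e^{-v}.$$
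Hence $R_n(\xi^0)\le\eta^2+3e^{-v}\le C(\gamma/n)^{2/3}$. ∎

### A.7 Proof of Theorem 3

Write $\alpha_j=V_jf(\sigma\lambda_j)$, where $\sigma=c\tau$, $f(x)=x/\sqrt{1+x^2}$, and the $V_j$ are independent standard half-normal variables. The function $f$ increases and $f(x)/x$ decreases, so
$$f(\sigma\lambda)/f(\sigma\lambda')\le\max(1,\lambda/\lambda').$$
Let $v=8(K+1)$. With probability at least $1/2$, all $V_j$ and $\lambda_j$ lie in $[1/v,v]$. On this event $\min_j\Delta_j\ge v^{-4}/(K+1)$, so $D\le6\log K$.

Next condition on $\sigma$. We have $\frac12\min(x,1)\le f(x)\le\min(x,1)$ and $\frac12\min(1,1/x)\le\Pr(\lambda_1>x)\le1/x$. Together with $\Pr(V_1>1)>0.3$ and $\mathrm EV_1<1$, these give
$$\Pr(\alpha_1>y\mid\sigma)\le\min(\sigma/y,\,e^{-y^2/2})\qquad(y>0),$$
$$\Pr(\alpha_1>y\mid\sigma)\ge0.15\min\{1,\sigma/(2y)\}\qquad(0<y<1/2).$$
For $1\le t\le K/10$, the conditional quantile function therefore satisfies
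$$\min\Big\{\frac12,\frac{\sigma(K+1)}{14t}\Big\}\le q(t)\le\min\Big\{\sqrt{2\log(K+1)},\frac{\sigma(K+1)}t\Big\}.$$

Suppose that $\ell_b\le c_0\log K$. Lemma 4 with $N=K^{b/5}$, together with (7), gives a value of $\sigma$ and numbers $1\le t_2<t_3\le K/10$ such that $t_3/t_2\le K^{b/50}$ and $q(t_2)/q(t_3)\ge K^{b/10}$. But the last display gives, for every $\sigma$,
$$q(t_2)/q(t_3)\le\max\{2\sqrt{2\log(K+1)},\,14K^{b/50}\}<K^{b/10}.$$
This contradiction proves the theorem. ∎
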